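# SELECTIVE RANKINGS CORRECT FOR MULTIPLICITY BY THEMSELVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking tests each of the $n(n-1)$ directions between $n$ items and displays the finest tiers that the admitted directions allow. When the tests have a fixed level $a$, a large ranking can be almost certain to contain an error. We ask how far these errors can spread, and show that tier construction confines them. Each item is displayed above some item that it does not beat with probability at most $a+\varepsilon$. The false discovery rate among displayed comparisons is at most $2(a+\varepsilon)$. The remainder $\varepsilon$ is explicit and, for balanced assignments, exponentially small in the number of labels per pair. These finite-sample bounds do not depend on $n$, need no support margin, and allow any dependence among a user's answers. Both leading constants are optimal, and both bounds fail before tiers are formed. For Gaussian statistics with any covariance, the worst-case error per item is asymptotic to the level of one two-sided test as that level tends to zero.

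## 1 INTRODUCTION

A ranking inferred from sampled users makes many claims at once. *SE-RO* [1] admits the claim $i\succ j$ when there is enough evidence that a share $\sigma$ of the population supports it. It then applies the tier construction of *SPA* [11] and displays only comparisons between tiers. Its evidence threshold stays the same however many items are ranked.

The guarantees in [1] either concern a single pair or exclude all errors through a union bound. The latter need a margin $\eta$ between unsupported directions and the floor, and order $\eta^{-2}\log n$ labels per pair. They leave open how reliable the whole output is when support lies near the floor. Yet errors there appear to be confined. In one `EnviroSound` experiment, 98 of 100 seeds display a comparison whose held-out support is below the floor, but only 313 of the 9,573 displayed comparisons are of this kind [1, Table 10].

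Tier construction is introduced to make the output coherent, and the admitted comparisons that it hides are counted as a cost. We ask whether it also acts as a multiplicity correction. Our answer has four parts.

1. We bound the probability that a given item has *any* unsupported displayed win by the level of *one* test, plus a remainder that does not depend on $n$ (Thm. 2).
2. We show that twice this bound controls the false discovery rate of the displayed comparisons (Cor. 3).
3. We extend the guarantee to floors arbitrarily close to $1/2$, for complete panels and for Gaussian statistics with any covariance. The Gaussian constant is asymptotically exact (Thm. 5).
4. We give populations of transitive users that attain the leading constants and show that the tiers are essential (Prop. 6).

**Related Work.** *Rank verification.* Unadjusted tests can verify a winner [8], and can verify successive leading ranks until the first failure [9]. Goldwasser et al. [7] treat independent Gaussians with unequal variances. The closest result is due to Sood [21]. For Gaussian scores with any covariance and a position $K$ fixed in advance, he shows that unadjusted two-sided tests across that position verify the top-$K$ set. A selective ranking examines all positions and keeps every one that passes, so a union bound over his result loses a factor $n-1$. We remove this factor for per-item error and false discovery rate. Our main theorem also needs no Gaussian approximation.

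*Confidence intervals for ranks.* Standard marginal intervals control the familywise error of the $n-1$ comparisons involving an item [19, 20]. Simultaneous intervals, and the tiers recently derived from them, correct over all pairs [13]. Our result makes an item's tier a marginal interval with no correction in $n$. Neither construction dominates the other, since a tier boundary needs every comparison across it.

*False discovery rates.* The Benjamini–Hochberg procedure [2] lowers its threshold when discoveries are few, and needs a further logarithmic correction under arbitrary dependence [3]. For pairwise comparisons, control is known asymptotically in one-way layouts [17] and through e-values for conformal orderings [16]. Filtering discoveries can destroy control unless the threshold is adjusted for the filter [12]. Here the filter creates control.

## 2 PROBLEM STATEMENT

We follow the notation of [1]. There are $n\ge2$ items and $p$ users. The profile $X_u$ of user $u$ specifies a strict preference or a tie for every pair. Let $\theta_{ij}$ be the probability that a user strictly prefers $i$ to $j$, so that $\theta_{ij}+\theta_{ji}\le1$. Given a floor $\sigma\in(\frac12,1)$, the direction $(i,j)$ is *unsupported* if $\theta_{ij}<\sigma$.

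**Assumption 1** (Representative panel).

- *Users.* The profiles $X_1,\dots,X_p$ are i.i.d. Their law is arbitrary and may include ties and cycles.
- *Assignment.* The assignment $R$ of pairs to users is independent of the profiles and otherwise arbitrary.
- *Counts.* Of the $n_{ij}$ users assigned to $\{i,j\}$, a number $s_{ij}$ strictly prefer $i$ to $j$.

**Admission.** We admit $i\succ j$ when $s_{ij}\ge k_{n_{ij}}$, where the integer thresholds satisfy

$$k_r>r/2,\qquad k_r\ge\sigma(r-1).\tag{1}$$

Let $\mathcal N$ be the set of values $r$ taken by the $n_{ij}$ for which $k_r\le r$. We assume $\mathcal N\ne\varnothing$, since otherwise nothing is admitted. The *level* of the rule is

$$a=\max_{r\in\mathcal N}\Pr\{\mathrm{Bin}(r,\sigma)\ge k_r\}.$$

For $\alpha\in(\frac12,1)$, the posterior rule of *SE-RO* satisfies (1) with $a\le(1-\alpha)/\sigma$. The exact binomial test at level $1-\alpha$ satisfies (1) with $a\le1-\alpha$ (Section A.1).

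**Tiers.** A tiered ranking displays $i\succ j$ when $i$ lies in a higher tier than $j$. Among tierings that display only admitted directions, a unique one displays everything that any of the others does [1, Thm. 2]. This is the output $S$, and $\mathcal D(S)$ is its displayed set.

**Errors.** Item $i$ is *overranked* if some $(i,j)\in\mathcal D(S)$ is unsupported. It is *underranked* if some $(j,i)\in\mathcal D(S)$ is unsupported. The false discovery proportion is

$$\mathrm{FDP}=\frac{|\{(i,j)\in\mathcal D(S):\theta_{ij}<\sigma\}|}{\max\{1,|\mathcal D(S)|\}},$$

and its expectation is the false discovery rate.

## 3 GUARANTEES

An admitted direction keeps a strict majority after losing any $h$ of its supporters, where

$$h=\min_{r\in\mathcal N}\bigl(k_r-\lfloor r/2\rfloor-1\bigr)\ge0.$$

This buffer determines the remainder

$$\varepsilon=2\sum_{r\in\mathcal N}\ \sum_{t=k_r}^{r}\binom rt\Big/\binom r{t-h}.\tag{2}$$

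**Theorem 2** (Per-item guarantee). *Under Assump. 1, for every $n$, every population and every item $i$,*

$$\Pr(i\text{ is overranked}\mid R)\le a+\varepsilon,$$

*and the same bound holds for underranking. If $\mathcal N\subseteq[r_-,r_+]$, then*

$$\varepsilon\le 8r_+^2\,(2\sigma)^{-(\sigma-1/2)r_-}.$$

For example, *SE-RO* at $\sigma=0.60$ and $\alpha=0.90$ with 100 labels per pair has $k_{100}=67$ and $h=16$. Then $a<0.092$, and (2) gives $\varepsilon<0.013$. Each item is overranked with probability below $0.105$, whether there are ten items or a million.

If an item is neither overranked nor underranked, every total order that respects the supported directions places it within the positions occupied by its tier. The tier is therefore a rank interval with coverage at least $1-2(a+\varepsilon)$.

**Corollary 3** (False discovery rate). *Under Assump. 1,* $\ \mathbb E[\mathrm{FDP}\mid R]\le2(a+\varepsilon)$.

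**On Why One Test Suffices.** Suppose that tiers could only cut an order fixed in advance. To overrank $i$, the output would have to place it above the lowest item that it does not beat. That is a single test, as in intersection–union testing [4] and fixed-sequence testing.

The difficulty is that the data choose the order. With few labels and many items, many empirical majorities can point the wrong way. We use a local property instead: the sets displayed below $i$ on two nearby panels are nested. Lem. 8 shows that this property replaces a union bound over any number of items.

**On Random Assignment.** Thm. 2 is conditional on the assignment. Under the sparse assignment of [1], the number of items enters only through the chance that the counts are unbalanced.

**Corollary 4** (Sparse assignment). *Under Assump. 1, let each user independently receive a uniform set of $m$ of the $N=\binom n2$ pairs, and put $\mu=pm/N$. Then* SE-RO *overranks a given item with probability at most*

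$$\frac{1-\alpha}{\sigma}+32\mu^2(2\sigma)^{-(2\sigma-1)\mu/4}+n^2e^{-\mu/8}.$$

*Its false discovery rate is at most twice this quantity.*

**On Floors Near One Half.** As $\sigma\downarrow\frac12$, the buffer shrinks to order $\sqrt r$ and (2) can become uninformative. A second argument covers this regime, together with the usual model of rank verification. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

In the *Gaussian model*, the statistics $Z_{ij}=-Z_{ji}$ are jointly Gaussian with unit variances, arbitrary means and arbitrary correlations. Standardized differences of Gaussian scores are an example. A direction is unsupported if $\mathbb EZ_{ij}\le0$ and admitted if $Z_{ij}>z$, where $z>0$.

**Theorem 5** (Guarantees without a supermajority). *There is a function $C(z)\le12$, with $C(z)=2+O(z^{-1}\log z)$ as $z\to\infty$, for which the following hold.*

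*(a) In the Gaussian model, for every $n$, each item is overranked with probability at most $C(z)\bar\Phi(z)$. Some model with $n=3$ attains $2\bar\Phi(z)$.*

*(b) Under Assump. 1, suppose that each of $r$ users compares every pair. For every $n$ and $\sigma$, each item is overranked with probability at most*

$$a+24\,\bar\Phi\!\left(\frac{2h}{\sqrt{r+1+\log r}}\right).$$

*In both cases the upper bound also holds for underranking, and twice the bound controls the false discovery rate.*

## 4 WORST-CASE POPULATIONS

Let each of $r$ users compare every pair, with $k_r\le r$. Fix $\theta\in(0,\sigma)$ and put $a_\theta=\Pr\{\mathrm{Bin}(r,\theta)\ge k_r\}$, so that $a_\theta\to a$ as $\theta\uparrow\sigma$. Each user draws independent Bernoulli$(\theta)$ bits $\xi_1,\dots,\xi_n$ and ranks the items by scores $Y_i$, tying equal scores.

| Population | Scores |
|---|---|
| `Ladder` | $Y_i=\sum_{l=i}^{n-1}\xi_l$ |
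| `Two Ends` | $Y_1=\xi_1$, $\ Y_n=-\xi_n$, all others $0$ |
| `Star` | $Y_1=0$, $\ Y_j=-\xi_j$ for $j>1$ |

**Proposition 6** (Sharpness). *Let $n\ge3$.*

*(a) On* `Ladder`*, every item $i<n$ is overranked with probability at least $a_\theta$. Some unsupported direction is displayed with probability at least $1-(1-a_\theta)^{n-1}$.*

*(b) On* `Two Ends`*, $\ \mathbb E[\mathrm{FDP}]\ge(2a_\theta-a_\theta^2)\frac{n-2}{n-1}$.*

*(c) On* `Star`*, no direction is supported, yet some direction $1\succ j$ is admitted with probability $1-(1-a_\theta)^{n-1}$.*

**On the Constants.** For complete panels, the supremum over $n$ and populations of the per-item error lies in $[a,\ a+\varepsilon]$. The supremum of the false discovery rate lies in $[2a-a^2,\ 2a+2\varepsilon]$. Neither coefficient of $a$ can be lowered.

**On the Role of Tiers.** By part (c), the per-item error and false discovery rate of the *admitted* set can both tend to one. Training labels taken before tier construction therefore do not inherit our guarantees. By part (a), the tiers do not control familywise error.

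## 5 CONCLUDING REMARKS

In exchange for the comparisons that it hides, tier construction turns fixed-level tests into valid rank intervals and controls the false discovery rate for any number of items. Exact tests at level $q/2$ give a false discovery rate of at most $q+2\varepsilon$.

Our bounds concern support for the displayed comparisons and do not assert recovery of the population tiers. They require thresholds fixed in advance and recording that is independent of preferences. The remainder (2) can be large when counts are small or very uneven, and the constants 12 and 24 are not optimized. We do not know whether Thm. 5(b) extends to every incomplete assignment.

# Supplementary Materials

## A PROOFS

We condition on $R$ except in the proof of Cor. 4. A *panel* is a vector $x=(x_1,\dots,x_p)$ of profiles. The distance between two panels is the number of users on which they differ. Two sets are *nested* if one contains the other.

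### A.1 Admission and graph construction

We first check the claims of Section 2. With $s$ supporters among $r$ users, *SE-RO* admits a direction when $q_r(s)\ge\alpha$. By [1, Prop. 5 and its proof],

$$q_r(s)=\Pr\{\mathrm{Bin}(r+1,\sigma)\le s\},\qquad 1-q_r(s)=\Pr(B>s)+\sigma\Pr(B=s),$$

where $B\sim\mathrm{Bin}(r,\sigma)$. The second identity gives $\sigma\Pr(B\ge k_r)\le1-\alpha$.

Every median of $\mathrm{Bin}(r+1,\sigma)$ is at least $\lfloor(r+1)\sigma\rfloor$ [10]. The first identity therefore gives $k_r>(r+1)\sigma-1>\sigma(r-1)$. The rule never admits both directions of a pair [1, Lem. 4], so $k_r>r/2$. The thresholds of the exact test are at least as large, because $1-q_r(s)\le\Pr(B\ge s)$.

Let $\Lambda_i(x)$ be the set of items displayed below $i$ on panel $x$. Because the output is tiered,

$$v\notin\Lambda_i(x),\ \ v'\in\Lambda_i(x)\quad\Longrightarrow\quad v\succ v'\text{ is admitted on }x.\tag{3}$$

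**Lemma 7** (Local nesting). *If $x$ and $y$ are at distance at most $2h$, then $\Lambda_i(x)$ and $\Lambda_i(y)$ are nested.*

*Proof of Lem. 7.* Otherwise take $v\in\Lambda_i(y)\setminus\Lambda_i(x)$ and $v'\in\Lambda_i(x)\setminus\Lambda_i(y)$. By (3), $v\succ v'$ is admitted on $x$ and $v'\succ v$ is admitted on $y$. Hence $r=n_{vv'}\in\mathcal N$, and at least $2k_r-r>2h$ users change their answer on this pair. □

### A.2 A union bound for locally nested sets

Let $X=(X_1,\dots,X_p)$ have i.i.d. coordinates in a finite set. For each $j$ in a finite index set, fix a set $K_j$ of $r$ users and a set $G_j$ of values with $\Pr(X_1\in G_j)\le\frac12$. User $u$ *supports* $j$ on $x$ if $u\in K_j$ and $x_u\in G_j$. Let $s_j(x)$ count the supporters.

**Lemma 8** (Nested witnesses). *Let $0\le h\le k\le r$ be integers. Suppose that each panel $x$ is given a set $L(x)$ of indices such that*

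*(i) $s_j(x)\ge k$ for every $j\in L(x)$, and*

*(ii) $L(x)$ and $L(y)$ are nested whenever $x$ and $y$ are at distance at most $2h$.*

*Then*

$$\Pr\{L(X)\ne\varnothing\}\le\sum_{t=k}^r\binom rt\Big/\binom r{t-h}.$$

*Proof of Lem. 8.* By (i), the event is the union over $k\le t\le r$ of

$$B_t=\Bigl\{x:L(x)\ne\varnothing,\ \min_{j\in L(x)}s_j(x)=t\Bigr\}.$$

Fix $t$. For a set $U$ of $h$ users, say that $j$ *marks* $(x,U)$ if $x\in B_t$, $j\in L(x)$, $s_j(x)=t$, and every user in $U$ supports $j$ on $x$. Each $x\in B_t$ belongs to at least $\binom th$ marked pairs.

*Step 1: resample $U$.* Fix $U$ and the profiles $\zeta$ of the users outside $U$. Let $F(U,\zeta)$ be the set of panels $x$ that extend $\zeta$ and for which $(x,U)$ is marked.

Suppose this set is nonempty. By (ii), the sets $L(x)$ for its members form a chain. Choose a member $x^*$ whose set is smallest, and an index $j^*$ that marks $(x^*,U)$. Then $j^*$ has exactly $t-h$ supporters outside $U$.

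Every $x\in F(U,\zeta)$ has $j^*\in L(x)$ and lies in $B_t$, so $s_{j^*}(x)\ge t$. Thus all users in $U$ support $j^*$ on $x$. Given $X_{-U}=\zeta$, the probability of $F(U,\zeta)$ is therefore at most $2^{-h}$.

Let $F'(U,\zeta)$ be the set of extensions of $\zeta$ on which no user in $U$ supports $j^*$. Its conditional probability is at least $2^{-h}$. Put $F'(U,\zeta)=\varnothing$ when $F(U,\zeta)=\varnothing$. Writing $\mathcal U(y)=\{U:y\in F'(U,y_{-U})\}$, we obtain

$$\binom th\Pr(B_t)\le\sum_U\Pr\{X\in F(U,X_{-U})\}\le\mathbb E\,|\mathcal U(X)|.\tag{4}$$

*Step 2: locate $U$ from the resampled panel.* Fix $y$ with $\mathcal U(y)\neq\varnothing$. For $U\in\mathcal U(y)$, let $x^U$ and $j^U$ be the choices made in Step 1 for $(U,y_{-U})$. Each $x^U$ agrees with $y$ outside $U$. Any two of these panels are thus at distance at most $2h$, and the sets $L(x^U)$ form a chain.

Choose $U_0$ whose set is smallest and put $j_0=j^{U_0}$. Since $y\in F'(U_0,y_{-U_0})$, we have $s_{j_0}(y)=t-h$.

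For every $U\in\mathcal U(y)$, we have $j_0\in L(x^U)$ and $x^U\in B_t$, so $s_{j_0}(x^U)\ge t$. Changing the $h$ users in $U$ therefore adds $h$ supporters of $j_0$. This forces $U$ to lie among the $r-t+h$ users in $K_{j_0}$ who do not support $j_0$ on $y$. Hence $|\mathcal U(y)|\le\binom{r-t+h}h$, and (4) gives

$$\Pr(B_t)\le\binom{r-t+h}h\Big/\binom th=\binom rt\Big/\binom r{t-h}.$$

Summing over $t$ completes the proof. □

### A.3 Per-item and false-discovery guarantees

*Proof of Thm. 2.* Fix $i$ and let $J=\{j\ne i:\theta_{ij}<\sigma\}$. Item $i$ is overranked exactly when $\Lambda_i\cap J\ne\varnothing$, so assume $J\neq\varnothing$.

For distinct $v,j\in J$, draw an arc $v\to j$ when $\theta_{vj}\le\frac12$. Every pair carries at least one arc. Every tournament has a vertex that reaches all others in at most two steps [15], so this digraph has such a vertex $c$. It depends only on the population.

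Let $J_1$ be the out-neighbors of $c$, and let $J_2=J\setminus(J_1\cup\{c\})$. Put $\nu(j)=c$ for $j\in J_1$. For $j\in J_2$, choose $\nu(j)\in J_1$ with $\nu(j)\to j$. Define

$$L_1=\begin{cases}\Lambda_i\cap J_1&\text{if }c\notin\Lambda_i,\\ \varnothing&\text{otherwise,}\end{cases}\qquad L_2=\begin{cases}\Lambda_i\cap J_2&\text{if }\Lambda_i\cap J_1=\varnothing,\\ \varnothing&\text{otherwise.}\end{cases}$$

If $i$ is overranked, then $c\in\Lambda_i$, or $L_1\ne\varnothing$, or $L_2\ne\varnothing$. The first event requires admission of the fixed unsupported direction $(i,c)$. Therefore

$$\Pr(i\text{ is overranked})\le a+\Pr(L_1\ne\varnothing)+\Pr(L_2\ne\varnothing).\tag{5}$$

Let $l\in\{1,2\}$. If $j\in L_l$, then $j\in\Lambda_i$ and $\nu(j)\notin\Lambda_i$. By (3), the direction $\nu(j)\succ j$ is admitted, although its population support is at most $\frac12$.

Split $L_l$ into the sets $L_{l,r}=\{j\in L_l:n_{\nu(j)j}=r\}$ for $r\in\mathcal N$. Each is either empty or the intersection of $\Lambda_i$ with a fixed set, so Lem. 7 gives condition (ii) of Lem. 8. Apply that lemma with $k=k_r$, with $K_j$ the users assigned to $\{\nu(j),j\}$, and with $G_j$ the profiles that strictly prefer $\nu(j)$ to $j$. Summing over $l$ and $r$ bounds (5) by $a+\varepsilon$. Reversing every preference gives the bound for underranking.

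It remains to estimate $\varepsilon$. Each term of (2) equals

$$\prod_{e=0}^{h-1}\frac{r-t+h-e}{t-e}.$$

Here $r-t+h\le(r-1)/2<t$ and $t\ge\sigma(r-1)$, so every factor is at most $1/(2\sigma)$. There are at most $r_+^2$ terms, and (1) gives $h\ge(\sigma-\frac12)r_--2$. The estimate follows from $(2\sigma)^2\le4$. □

**Lemma 9** (Errors must involve many items). *Let $I$ be the set of items that are overranked or underranked in a tiered ranking. Then $\mathrm{FDP}\le|I|/n$.*

*Proof of Lem. 9.* We use the folklore fact that a complete multipartite graph has no subgraph of larger average degree. For a nonempty set $A$ of items, let $e(A)$ count the displayed comparisons within $A$. Let $d$ be the largest number of elements of $A$ in one tier.

Every comparison within $A$ has an endpoint outside that tier, so $e(A)\le(|A|-d)|A|$. An item outside $A$ is compared with at least $|A|-d\ge e(A)/|A|$ members of $A$. Adding it to $A$ therefore cannot decrease $e(A)/|A|$. Hence $e(I)\le|I|\,|\mathcal D(S)|/n$. Every unsupported displayed comparison lies within $I$. □

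*Proof of Cor. 3.* By Thm. 2, $\mathbb E|I|\le2n(a+\varepsilon)$. Apply Lem. 9. □

*Proof of Cor. 4.* Each $n_{ij}$ is binomial with mean $\mu$. By Chernoff's bounds, some count falls outside $[\mu/2,2\mu]$ with probability at most $N(e^{-\mu/8}+e^{-\mu/3})\le n^2e^{-\mu/8}$. On every other assignment, apply Thm. 2 with $r_-=\mu/2$ and $r_+=2\mu$. The same bound holds for underranking, and Lem. 9 gives the last claim. □

### A.4 Nested sets under Gaussian isoperimetry

Consider a probability measure on a metric space, and fix a radius $\rho$. Let $V^+$ be the union of the closed balls of radius $\rho$ centered in $V$. All sets in our applications are finite or semialgebraic, and hence measurable. For $z>0$, put

$$b=\bar\Phi(z),\qquad\Psi(v)=\Phi(\Phi^{-1}(v)+z).$$

**Lemma 10** (Isoperimetric union bound). *Suppose that $\Pr(V^+)\ge\Psi(\Pr(V))$ for every measurable $V$. Let $L(x)$ be a subset of a finite set $J$, with $\Pr(j\in L)\le b$ for every $j$. Suppose that $L(x)$ and $L(y)$ are nested whenever $x$ and $y$ are at distance at most $2\rho$. Then $\Pr(L\neq\varnothing)\le C(z)\,b$, where $C$ depends only on $z$, $C(z)\le12$, and $C(z)=2+O(z^{-1}\log z)$.*

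*Proof of Lem. 10.* Put $\beta=\Pr(L\ne\varnothing)$ and assume $\beta>0$.

*Step 1: choose weights.* Let $w$ maximize $\mathbb E[\mathbf 1\{L\ne\varnothing\}\log w(L)]$ over probability measures on $J$. This is the log-optimal portfolio of [6]. A maximizer exists because the objective is upper semicontinuous and is finite at the uniform measure. Replace $L$ by $\varnothing$ on the null set where $L\ne\varnothing$ and $w(L)=0$. This preserves the hypotheses.

Let $f_j=1/w(L)$ if $j\in L$, and $f_j=0$ otherwise. Differentiating the objective toward the point mass at $j$ gives $\mathbb Ef_j\le\beta$. Since $\sum_jw_j\mathbb Ef_j=\beta$, equality holds whenever $w_j>0$. The tails $g_j(t)=\Pr(f_j\ge t)$, for $t>0$, thus satisfy

$$g_j(t)\le\min\{b,\beta/t\},\qquad\int_0^\infty g_j(t)\,dt=\beta\quad\text{if }w_j>0.\tag{6}$$

*Step 2: use nesting.* Fix a point $y$. If $y\in\{f_j\ge t\}^+$, then $j\in L(x)$ for some $x$ within distance $\rho$ of $y$ with $w(L(x))\le1/t$. All such sets $L(x)$ form a finite chain, so their union has weight at most $1/t$. Averaging over $y$ and applying the isoperimetric hypothesis gives

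$$\sum_jw_j\Psi(g_j(t))\le1/t.\tag{7}$$

*Step 3: integrate.* The derivative $\Psi'(v)=\exp(-z\Phi^{-1}(v)-z^2/2)$ decreases and $\Psi(0)=0$. Hence $\kappa(v)=v/\Psi(v)$ is nondecreasing.

Fix $\lambda\ge0$ and $\tau\ge1$, and suppose $\beta\ge\tau b$. Put $v=\bar\Phi(z+\lambda)$ and $J_0=\{j:g_j(\tau)\le v\}$. For $j\in J_0$ with $w_j>0$, (6) gives

$$\beta-\tau b\le\int_\tau^\infty\kappa(\min\{v,\beta/t\})\,\Psi(g_j(t))\,dt.$$

Multiply by $w_j$, sum over $J_0$, and apply (7). Splitting the integral at $t=\beta/v\ge\tau$ and using $\Psi(v)=\bar\Phi(\lambda)$ yields

$$w(J_0)(\beta-\tau b)\le\frac v{\bar\Phi(\lambda)}\log\frac\beta{\tau v}+\int_0^v\frac{du}{\Psi(u)}.\tag{8}$$

The normal hazard rate $H=\phi/\bar\Phi$ satisfies the standard bounds $H(s)\le\sqrt{2/\pi}+s$ for $s\ge0$ and $H(z)\le z+1/z$. Substituting $u=\bar\Phi(z+s)$ and using $e^{-z^2/2}=\sqrt{2\pi}\,H(z)\,b$, we get

$$\int_0^v\frac{du}{\Psi(u)}=e^{-z^2/2}\int_\lambda^\infty e^{-zs}H(s)\,ds\le b\,e^{-z\lambda}\Bigl(1+\frac1{z^2}\Bigr)\Bigl(2+\sqrt{2\pi}\Bigl(\lambda+\frac1z\Bigr)\Bigr).\tag{9}$$

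*Step 4: the uniform bound.* If $b\ge1/12$ or $\beta<b$, then $\beta\le12b$ already. Otherwise $z>1.38$. Take $\lambda=0$ and $\tau=1$, so that $v=b$ and $J_0=J$. By (8) and (9), the ratio $x=\beta/b$ satisfies $x-2\log x\le6.83$. The left side increases for $x>2$ and exceeds $7$ at $x=12$. Hence $\beta\le12b$.

*Step 5: the asymptotic bound.* For large $z$, take $\lambda=3z^{-1}\log z$ and $\tau=(1+\lambda)/\bar\Phi(\lambda)=2+O(\lambda)$. We may assume $\beta\ge\tau b$.

Every $j\notin J_0$ has $\Psi(g_j(\tau))\ge\bar\Phi(\lambda)$, so (7) at $t=\tau$ gives $w(J_0)\ge\lambda/(1+\lambda)$. Also $v\le e^{-z\lambda}b=z^{-3}b$. Since $\beta\le12b$ and $u\log(12/u)$ increases on $(0,1]$, the right side of (8) is $O(bz^{-3}\log z)$, using (9) for its second term. Therefore $\beta\le\tau b+O(bz^{-2})$, with absolute implied constants. □

*Proof of Thm. 5(a).* Write $Z_{ij}=\mathbb EZ_{ij}+\langle e_{ij},x\rangle$, where $x$ is a standard Gaussian vector and the $e_{ij}$ are unit vectors. The Gaussian isoperimetric inequality [5, 22] states that $\Pr(V^+)\ge\Psi(\Pr(V))$ for Euclidean radius $\rho=z$.

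If $\Lambda_i(x)$ and $\Lambda_i(y)$ are not nested, (3) gives a pair with $Z_{vv'}(x)>z$ and $Z_{vv'}(y)<-z$. Then $\|x-y\|>2z$. Each unsupported direction is admitted with probability at most $\bar\Phi(z)$. Lem. 10 therefore applies to $L=\Lambda_i\cap\{j:\mathbb EZ_{ij}\le0\}$. Symmetry and Lem. 9 give the other upper bounds.

For the lower bound, let $Z_{12}=Z_{23}=Z_{13}$ be one standard normal variable. These are the standardized differences of the scores $(Z_{12},0,-Z_{12})$. Item 2 is overranked exactly when $|Z_{12}|>z$. □

### A.5 Complete panels

To apply Lem. 10 to finite panels, we need a Gaussian-type isoperimetric inequality for product spaces. Its one-dimensional step adapts the heat-flow transport argument of [14, 18].

**Lemma 11** (Isoperimetry for panels). *In a product of $r$ finite probability spaces, let $V^{(h)}$ be the set of points within Hamming distance $h$ of $V$. Then*

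$$\Pr(V^{(h)})\ge\Phi\Bigl(\Phi^{-1}(\Pr(V))+\frac{2h}{\sqrt{r+1+\log r}}\Bigr).$$

*Proof of Lem. 11.* We first show that if $W$ takes values in an interval of length $\delta$, then

$$\Phi^{-1}(\mathbb E\Phi(W+\delta))\ge\Phi^{-1}(\mathbb E\Phi(W))+\delta e^{-\delta^2/8}.\tag{10}$$

For $s\in[0,1]$, define the smooth increasing bijection $T_s$ of $\mathbb R$ by $\mathbb E\Phi(T_s(q)+sW)=\Phi(q)$. Then $T_0(q)=q$ and $\partial_sT_s=-M_s(T_s)$, where

$$M_s(x)=\frac{\mathbb E[W\phi(x+sW)]}{\mathbb E\phi(x+sW)}.$$

The derivative $-M_s'(x)$ equals $s$ times the variance of $W$ under the law reweighted by $\phi(x+sW)$. It is therefore at most $s\delta^2/4$. Thus $\partial_s\log T_s'\le s\delta^2/4$ and $T_1'\le e^{\delta^2/8}$. It follows that $T_1^{-1}(\delta)-T_1^{-1}(0)\ge\delta e^{-\delta^2/8}$, which is (10).

Set $\delta_1=2$ and $\delta_{r+1}=\delta_re^{-\delta_r^2/8}$. We prove by induction on $r$ that

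$$\Pr(V^{(1)})\ge\Phi(\Phi^{-1}(\Pr(V))+\delta_r).$$

For $r=1$, the set $V^{(1)}$ is the whole space unless $V$ is empty. In dimension $r+1$, let $V_\omega$ be the section of $V$ at last coordinate $\omega$. Put $\gamma(\omega)=\Phi^{-1}(\Pr(V_\omega))$ and $\gamma^*=\max_\omega\gamma(\omega)$. The claim is immediate if $\gamma^*=\pm\infty$.

Otherwise let $W=\max\{\gamma,\gamma^*-\delta_r\}$, which takes values in an interval of length $\delta_r$. The section of $V^{(1)}$ at $\omega$ contains both $V_\omega^{(1)}$ and the largest section of $V$. By induction its probability is at least $\Phi(W(\omega)+\delta_r)$. Since $\Pr(V)\le\mathbb E\Phi(W)$, inequality (10) completes the step.

Finally, $y_r=4/\delta_r^2$ satisfies $y_1=1$ and

$$y_r+1\le y_{r+1}=y_re^{1/y_r}\le y_r+1+1/y_r.$$

Hence $r\le y_r\le r+1+\log r$. Applying the one-step bound $h$ times proves the lemma. □

*Proof of Thm. 5(b).* The claim is trivial if $h=0$. Otherwise put $\rho=h$ and $z=2h/\sqrt{r+1+\log r}$. Lem. 11 gives the isoperimetric hypothesis of Lem. 10.

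Apply Lem. 11 also to the uniform measure on $\{0,1\}^r$, with $V$ the set of points having at least $k_r$ ones. Then $V^{(h)}$ consists of the points with more than $r/2$ ones, and has probability at most $\frac12$. Hence $\Pr\{\mathrm{Bin}(r,\frac12)\ge k_r\}\le\bar\Phi(z)$.

Now take $L_1$ and $L_2$ from the proof of Thm. 2. Each is nested at distance $2h$ by Lem. 7. Each contains a given $j$ with probability at most $\bar\Phi(z)$, since this requires admitting a fixed direction with support at most $\frac12$. Lem. 10 and (5) give the bound $a+24\bar\Phi(z)$. Symmetry and Lem. 9 give the remaining claims. □

### A.6 Worst-case populations

*Proof of Prop. 6.* Let $E_l$ be the event that at least $k_r$ users have $\xi_l=1$. These events are independent, and each has probability $a_\theta$. Since $S$ is the finest tiering, it displays a set above its complement whenever all directions from the set to its complement are admitted.

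(a) A user with $\xi_i=1$ prefers each of $1,\dots,i$ to each of $i+1,\dots,n$. On $E_i$, the output therefore displays $i\succ i+1$, whose support is $\theta<\sigma$. Both claims follow.

(b) Only the direction $(1,n)$ can be supported. On $E_1$, item 1 is displayed above all others. On $E_n$, item $n$ is displayed below all others. In either case at least $n-1$ comparisons are displayed, so $\mathrm{FDP}\ge(n-2)/(n-1)$. The union of the two events has probability $2a_\theta-a_\theta^2$.

(c) Every direction has support $0$, $\theta(1-\theta)$ or $\theta$. The direction $1\succ j$ is admitted exactly on $E_j$. □
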